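\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\svm}{\mathrm{SVM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rsep}{R_{\mathrm{sep}}}
\newcommand{\Rmm}{R_{\mathrm{mm}}}

\title{Dimension Multiplies the Rounds Needed to Learn\\ Linear Separators on Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes hold an adversarial split of a linearly separable dataset in $\R^d$ and may exchange $C$ points or bits in total. We determine how many messages they need to find a linear separator. For error $\eps$ the answer is $\Theta(d\log(1/\eps)/\log C)$, for all budgets from $\mathrm{poly}(d,\log(1/\eps))$ up to nearly $1/\eps$. Earlier lower bounds on this trade-off did not grow with $d$, and a majority vote of separators can be learned without the factor $d$. For the max-margin separator of $n$ points we also find the leading constant in every dimension. The number of messages is $(1+o(1))\,2\lfloor d/2\rfloor\log n/\log C$ whenever $C$ is superpolynomial in $d\log n$ and subpolynomial in $n$. The lower bounds hold for randomized protocols. They show that Clarkson's reweighting algorithm uses an optimal number of rounds on distributed data, and an optimal number of passes on streams, up to constant factors.
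\end{abstract}

%=====================================================================
\section{Introduction}

A distributed learner pays for the data it sends, and it pays again each time a node waits for a reply. Daum\'e, Phillips, Saha and Venkatasubramanian~\cite{DPSV} showed that these two costs trade against each other. To find a linear separator with error $\eps$ in the plane, a single message must have length $\Omega(1/\eps)$, whereas $O(\log(1/\eps))$ short messages suffice. The first question they left open was what happens in $\R^d$.

Later work gave two answers. Boosting needs only $O(\log(1/\eps)/\log C)$ messages with a budget of $C$ points, in any dimension, but it returns a majority vote of separators~\cite{BBFM,DPSV2}. Clarkson's algorithm for linear programming returns a single separator, but it uses $d$ times as many messages~\cite{Clarkson,AKZ}. The known lower bounds on the trade-off come from instances of constant dimension~\cite{GM,KLMY,AKZ}. They leave open whether the dimension has to multiply the amount of interaction, or could be paid for once, additively.

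We prove that it multiplies. For the max-margin separator, the number of round trips is asymptotically $\log_C\big(n^{\lfloor d/2\rfloor}\big)$. For fixed $d$, this is the logarithm of the largest number of vertices of a $d$-dimensional polytope with $n$ facets~\cite{McMullen}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llccl}
\textbf{Output} & \textbf{Resource} & \textbf{Lower bound} & \textbf{Upper bound} & \textbf{Reference}\\
\hline\hline
\multicolumn{5}{c}{earlier results}\\ \hline
any $\eps$-error classifier & messages & $\Omega(L)$ & $O(L)$ & \cite{KLMY,BBFM}\\
$\eps$-error separator & messages & $\Omega(L)$ & $O(dL)$ & \cite{KLMY,AKZ}\\
\hline
\multicolumn{5}{c}{this paper}\\ \hline
$\eps$-error separator & messages & $\Omega(dL)$ & $O(dL)$ & Theorem~\ref{thm:main-sep}\\
max-margin separator & messages & $2\lfloor d/2\rfloor L$ & $2\lfloor d/2\rfloor L$ & Theorem~\ref{thm:main-mm}\\
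max-margin separator & streaming passes & $\lfloor d/2\rfloor L$ & $O(dL)$ \cite{AKZ} & Theorem~\ref{thm:stream}\\
max-margin separator & $k$-party rounds & $2\lfloor d/2\rfloor L$ & $dL$ & Theorem~\ref{thm:kparty}\\
\end{tabular}
\caption{Interaction needed with communication (or memory) $C$. Here $L=\log n/\log C$, with $n=1/\eps$ in the $\eps$-error rows. Explicit constants hold up to a factor $1+o(1)$. The theorems give the range of $C$.}
\label{tab:results}
\end{table}

\paragraph{Problem definition.}
We store a labeled point $(x,y)\in\R^d\times\{\pm1\}$ as the vector $z=yx$. A separator $w\in\R^d$ misclassifies $z$ if $\ip wz\le0$. Nodes $A$ and $B$ hold multisets $D_A$ and $D_B$. Their union $D$ is \emph{noiseless}, meaning that some $w$ misclassifies none of it. There are two tasks.
\begin{itemize}
\item Find an \emph{$\eps$-error separator}: a vector $w$ that misclassifies at most $\eps|D|$ points, where $0<\eps\le1/2$.
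\item Given that $|D|\le n$, find the \emph{max-margin separator} $\svm(D)$: the unique shortest $w$ with $\ip wz\ge1$ for all $z\in D$.
\end{itemize}
Allowing an offset does not make either task easier. If each $z$ is supplied both as a positive example $z$ and as a negative example $-z$, the offset is useless, so our lower bounds carry over to affine separators.

We count communication as in~\cite{DPSV,KLMY}. The nodes alternate, sending at least one message in all. A message is a nonempty sequence of \emph{units}. A unit is a bit, or a point that the sender holds or has received. The \emph{cost} of a protocol is its worst-case number of units. Protocols may use public coins and must succeed with probability at least $2/3$ on every input. Only the receiver of the last message has to know the answer, although in our protocols both nodes do.

Let $\Rsep(d,\eps,C)$ and $\Rmm(d,n,C)$ be the least number of messages with which the two tasks can be solved at cost at most $C$. Logarithms are in base $2$, and $n\ge2$. We write $\lambda=d\log n$ for the second task and $\lambda=d\log(1/\eps)$ for the first. Constants in asymptotic notation are absolute unless we say otherwise.

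\paragraph{Technical contributions.}
Section~\ref{sec:upper} adapts Clarkson's algorithm to two nodes. For every $\ell\ge1$ it finds $\svm(D)$ with $2\lfloor d/2\rfloor(\ell-1)+3$ messages and cost $n^{1/\ell}\mathrm{poly}(\lambda)$.

Section~\ref{sec:lower} contains our main contribution, the lower bounds. A planar instance with $m^\ell$ points per node can encode about $2\ell$ steps of pointer chasing on $m$ symbols. Independent planar instances placed side by side do not need more rounds, since the nodes can solve them in parallel. Making each instance depend on the whole solution of the previous one multiplies the number of points by $m^\ell$ each time, which also gains nothing. We instead let each instance pass \emph{only its last pointer} to the next. Then $p$ instances encode $p(2\ell-1)$ consecutive steps with $O(pm^\ell)$ points.

Our basic construction stores that pointer in extra coordinates and uses five dimensions per instance. To reach two dimensions per instance, we pass the pointer through the objective. The tight constraint of one instance determines the direction in which the next instance is optimized.

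Section~\ref{sec:tradeoff} combines the upper and lower bounds. Section~\ref{sec:multi} treats streams and $k$ nodes. Table~\ref{tab:results} collects the results.

%=====================================================================
\section{\emph{Two-way} Two-Party Protocols}
\label{sec:upper}

\subsection{Algorithm Overview}

We use two standard facts. First, by the optimality conditions and Carath\'eodory's theorem, every noiseless set $P\subset\R^d$ has a \emph{support set}: a subset $S$ with $|S|\le d$ and $\svm(S)=\svm(P)$. (We set $\svm(\emptyset)=0$.) Second, for $0<\eta\le1/2$, every finite weighted set in $\R^d$ has an \emph{$\eta$-net} of size $O((d/\eta)\log(1/\eta))$~\cite{HW,BEHW}. This is a subset that meets every open or closed halfspace holding more than an $\eta$ fraction of the weight.

The protocol repeatedly sends a net and increases the weights of violated points~\cite{Clarkson}, using a large multiplier as in~\cite{AKZ}. Only one node, the \emph{sampler}, keeps weights. The other, the \emph{solver}, always uses all of its own points. One of the two nodes owns at most $\lfloor d/2\rfloor$ points of a support set of $D$, and the protocol is fast when that node is the sampler. We do not know which node it is, so we run both choices together.

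\subsection{The Algorithm}

Fix $\ell\ge1$ and put
\[
p=\lfloor d/2\rfloor,\qquad T=p(\ell-1)+1,\qquad F=(3n)^{1/\ell}.
\]

\begin{algorithm}[htbp]
\caption{\textsc{OneSidedReweighting}}
\label{alg:one}
\begin{algorithmic}
\STATE The sampler gives each of its points weight $1$.
\FOR{$T$ iterations}
\STATE The sampler sends a $\frac1{2TF}$-net $N$ of its weighted points.
\STATE The solver sends a support set $S$ of the union of $N$ and its own points.
\STATE The sampler computes $w=\svm(S)$ and multiplies by $F$ the weight of each $z$ with $\ip wz<1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

\begin{lemma}\label{lem:weights}
Let $d\ge2$. If the sampler owns at most $p$ points of some support set $S^*$ of $D$, then some iteration of Algorithm~\ref{alg:one} has $w=\svm(D)$.
\end{lemma}
\begin{proof}
Each candidate $w$ is the max-margin separator of a subset of $D$, so $\|w\|\le\|\svm(D)\|=\|\svm(S^*)\|$. If $\ip wz\ge1$ for all $z\in S^*$, then uniqueness gives $w=\svm(D)$. Hence a wrong candidate violates a point of $S^*$. That point belongs to the sampler, because $w$ satisfies all the solver's points.

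Suppose all $T$ candidates are wrong. Then some point of $S^*$ ends with weight at least $F^{\lceil T/p\rceil}=3n$. On the other hand, the halfspace $\{z:\ip wz<1\}$ misses the net. So each iteration multiplies the total weight by at most $1+1/(2T)$, and the final total is below $3n$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $\ell\ge1$. A deterministic protocol with at most $2\lfloor d/2\rfloor(\ell-1)+3$ messages finds $\svm(D)$ at cost $O(\lambda^3n^{1/\ell})$. If $d\le1/\eps$, the same number of messages suffices to find an $\eps$-error separator at cost $O(\lambda^4\eps^{-1/\ell})$.
\end{theorem}
\begin{proof}
We may assume $d\le n$, since otherwise the nodes can exchange all their data. We may also assume $\ell\le\log n$, since $n^{1/\lfloor\log n\rfloor}\le4$.

Run Algorithm~\ref{alg:one} with $A$ as sampler in messages $1,\dots,2T$. Run it with $B$ as sampler in messages $2,\dots,2T+1$. By Lemma~\ref{lem:weights}, one of the two runs transmits a support set of $D$. So the max-margin separator of all transmitted points is $\svm(D)$. The cost is $O(T\cdot dTF\log(2TF))=O(\lambda^3n^{1/\ell})$, because $T\le\lambda$.

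For the second claim, each node first replaces its data by an $\eps$-net, of size $O(\lambda/\eps)$. A separator that is correct on both nets has $\eps$-error on $D$. Now apply the first claim to the nets.
\end{proof}

%=====================================================================
\section{Lower Bounds for \emph{Two-way} Protocols}
\label{sec:lower}

\subsection{Pointer Chasing in Stages}

Write $[m]=\{0,\dots,m-1\}$. In the \emph{pointer chasing} problem, $A$ holds $f_A:[m]\to[m]$ and $B$ holds $f_B:[m]\to[m]$. Put $v_0=0$. Let $v_i=f_A(v_{i-1})$ for odd $i$ and $v_i=f_B(v_{i-1})$ for even $i$. We use the following sharpening of a theorem of Nisan and Wigderson~\cite{NW}.

\begin{theorem}[Yehudayoff~\cite{Yehudayoff}]\label{thm:pc}
Consider a randomized protocol with at most $K$ messages, the first sent by $B$. Suppose that on every input its transcript gives the parity of $v_K$ with probability at least $2/3$. Then it sends $\Omega(m/K)-O(K\log m)$ bits in the worst case.
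\end{theorem}

Throughout this section we fix $\ell\ge1$ and a number of stages $p$ with $1\le p\le d/2$, and we put
\[
m=\lfloor(n/d)^{1/\ell}\rfloor,\qquad r=2\ell-2,\qquad K=p(2\ell-1).
\]
We assume $m\ge2$. Otherwise $n^{1/\ell}<2d$ and the bounds below are vacuous.

\begin{lemma}\label{lem:reduce}
Suppose $D_A$ depends only on $f_A$, $D_B$ depends only on $f_B$, and all their points come from a fixed set of size at most $n^2$. Suppose also that $v_K$ can be read from any correct answer on $D_A\cup D_B$. Then every protocol with at most $K-2$ messages has cost $\Omega(n^{1/\ell}/\lambda^2)-O(d)$.
\end{lemma}
\begin{proof}
Encode each unit with $O(\log n)$ bits. Add a final message announcing the parity of $v_K$, and a dummy first message if $A$ speaks first. A protocol of cost $C$ then yields a protocol as in Theorem~\ref{thm:pc} with $O(C\log n)$ bits. Now use $m\ge n^{1/\ell}/(2d)$ and $K\le K\log m\le d\ell\log m\le\lambda$.
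\end{proof}

\paragraph{Stages.}
Cut the $K$ steps into $p$ stages of $2\ell-1$ steps each. Stage $j$ begins at the \emph{context} $c_j=v_{(j-1)(2\ell-1)}$. Its next $r$ pointers form a word $\sigma^j\in[m]^r$, and its last pointer is $c_{j+1}$. Thus $c_1=0$ and $c_{p+1}=v_K$. The node that takes the first step of the stage is its \emph{leader}, and the other is its \emph{follower}. The leader is $A$ for odd $j$ and $B$ for even $j$.

Consider any pair $(c,\sigma)\in[m]\times[m]^r$, and write $\sigma_0=c$. The pair is \emph{consistent for the leader} if the leader's function maps $\sigma_{i-1}$ to $\sigma_i$ for all odd $i\le r$. Its \emph{exit} is then the value of the leader's function at $\sigma_r$. The pair is \emph{consistent for the follower} if the follower's function maps $\sigma_{i-1}$ to $\sigma_i$ for all even $i$ with $2\le i\le r$.

In each stage, each node has exactly $m^\ell$ consistent pairs and can list them without communication. The \emph{true pair} $(c_j,\sigma^j)$ is consistent for both nodes, and its exit is $c_{j+1}$. The definitions give the following rule.

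\begin{quote}
$(\ast)$\quad Let $\sigma\ne\sigma^j$. If $(c_j,\sigma)$ is consistent for the leader, then $\sigma$ and $\sigma^j$ first differ at an even position. If it is consistent for the follower, they first differ at an odd position.
\end{quote}

Both constructions use the affine functions
\[
Q_c(g,h)=h-2cg+c^2,\qquad\text{which satisfy}\qquad Q_c(c',c'^2)=(c-c')^2 .
\]

\subsection{The Basic Construction}
\label{sec:basic}

For $\sigma\in[m]^r$ define two integers and an affine function of three variables:
\[
y_\sigma=\sum_{i=1}^r\sigma_im^{r-i},\qquad
s_\sigma=\sum_{i=1}^r(-1)^i\sigma_im^{r-i},\qquad
L_\sigma(y,s,t)=t-s_\sigma y-y_\sigma s+y_\sigma s_\sigma .
\]
For any two words $\sigma,\sigma'$,
\begin{equation}\label{eq:sign}
L_\sigma(y_{\sigma'},s_{\sigma'},y_{\sigma'}s_{\sigma'})=(y_{\sigma'}-y_\sigma)(s_{\sigma'}-s_\sigma).
\end{equation}
This is an integer of absolute value less than $M:=m^{2r}$. If the words first differ at position $i$, then in each factor the term at position $i$ outweighs all later terms together. So \eqref{eq:sign} is at least $1$ for even $i$ and at most $-1$ for odd $i$.

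\paragraph{The inequalities.}
Stage $j$ introduces five variables $y_j,s_j,t_j,g_{j+1},h_{j+1}$, and we set $g_1=h_1=0$. For each of its consistent pairs $(c,\sigma)$, with exit $e$, the leader imposes
\begin{equation}\label{eq:leader}
L_\sigma(y_j,s_j,t_j)+M\,Q_c(g_j,h_j)\ \ge\ \frac{|g_{j+1}-e|+|h_{j+1}-e^2|}{2m^2}.
\end{equation}
This is equivalent to four linear inequalities. For each of its consistent pairs $(c,\sigma)$, the follower imposes
\begin{equation}\label{eq:follower}
-L_\sigma(y_j,s_j,t_j)+M\,Q_c(g_j,h_j)\ \ge\ 0 .
\end{equation}
In all there are $5pm^\ell$ linear inequalities in $5p$ variables.

\begin{lemma}\label{lem:basic}
The system is feasible. Let $\Lambda=8m^3M$ and $\gamma=\Lambda^{-p}/8$. Any assignment that satisfies every inequality up to an additive error $\gamma$ has $|g_{p+1}-v_K|\le1/4$.
\end{lemma}
\begin{proof}
For feasibility, take $(y_j,s_j,t_j)=(y_{\sigma^j},s_{\sigma^j},y_{\sigma^j}s_{\sigma^j})$ and $(g_j,h_j)=(c_j,c_j^2)$. The right side of \eqref{eq:leader} is then at most $1$. There are three kinds of pairs.
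\begin{itemize}
\item If $c\ne c_j$, then $MQ_c\ge M$ and $|L_\sigma|\le M-1$. So the left sides of \eqref{eq:leader} and \eqref{eq:follower} are at least $1$.
\item If $c=c_j$ and $\sigma\ne\sigma^j$, the left side is at least $1$ by $(\ast)$ and \eqref{eq:sign}.
\item For the true pair, both sides of both inequalities are $0$.
\end{itemize}

For the second claim, put $\Delta_j=|g_j-c_j|+|h_j-c_j^2|$. Then $\Delta_1=0$ and
\[
Q_{c_j}(g_j,h_j)=(h_j-c_j^2)-2c_j(g_j-c_j)\le2m\Delta_j .
\]
Add \eqref{eq:leader} and \eqref{eq:follower} for the true pair. The terms $L_{\sigma^j}$ cancel, and we get
\[
\frac{\Delta_{j+1}}{2m^2}\le4mM\Delta_j+2\gamma .
\]
Hence $\Delta_{j+1}\le\Lambda(\Delta_j+\gamma)$, and so $\Delta_{p+1}\le2\Lambda^p\gamma=1/4$.
\end{proof}

\begin{theorem}\label{thm:lb-sep}
Let $d\ge6$ and $\ell\ge1$. Every protocol that finds an $\eps$-error separator with at most $\lfloor(d-1)/5\rfloor(2\ell-1)-2$ messages has cost $\Omega(\eps^{-1/\ell}/\lambda^2)-O(d)$.
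\end{theorem}
\begin{proof}
Take $p=\lfloor(d-1)/5\rfloor$, and let $n$ be the largest integer below $1/\eps$. For each of its inequalities $\ip ax+b\ge0$, a node creates the point $(a,b+\gamma)\in\R^{5p+1}$. Node $A$ also holds $(0,\dots,0,1)$. Pad with zeros to reach dimension $d$. If $x$ is feasible then $(x,1)$ misclassifies nothing, so $D$ is noiseless.

We have $|D|=5pm^\ell+1\le dm^\ell\le n<1/\eps$. So an $\eps$-error separator makes no mistakes. Its coordinate $5p+1$ is therefore positive, and we may rescale it to $(x,1)$. This $x$ satisfies every inequality up to error $\gamma$. By Lemma~\ref{lem:basic}, rounding its coordinate $g_{p+1}$ gives $v_K$.

Apart from $(0,\dots,0,1)$, a point is specified by a stage, a pair $(c,\sigma)$, an exit, and one of five types. So there are at most $5pm^{2\ell}+1\le n^2$ possible points, and Lemma~\ref{lem:reduce} applies.
\end{proof}

Repeating every point equally often gives hard datasets of arbitrarily large size. The hardness does not come from long numbers either. After clearing denominators, each inequality in \eqref{eq:leader}--\eqref{eq:follower} involves at most seven variables and has integer coefficients of $O(\log n)$ bits.

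\subsection{Structural Analysis}

To match Theorem~\ref{thm:upper}, a stage must fit in a plane. The next lemma gives each pair $(c,\sigma)$ two lines. They form a corner of the feasible region whenever that pair is the true one. The function $Q_c$ points into this corner, so minimizing $Q_c$ will select context $c$.

\begin{lemma}\label{lem:plane}
There are affine functions $\alpha_{c,\sigma},\beta_{c,\sigma}$ of $(y,t)\in\R^2$, indexed by $(c,\sigma)\in[m]\times[m]^r$, with the following properties.
\begin{enumerate}
\item[(i)] The gradients of $\alpha_{c,\sigma}$ and $\beta_{c,\sigma}$ are linearly independent, and $\nabla Q_c$ is a combination of them with strictly positive coefficients. In both functions the coefficient of $t$ is at least $1/2$.
\item[(ii)] Let $P_{c,\sigma}$ be their common zero, and let $(c',\sigma')\ne(c,\sigma)$. If $c'\ne c$, then $\alpha_{c',\sigma'}$ and $\beta_{c',\sigma'}$ are both positive at $P_{c,\sigma}$. If $c'=c$ and the words first differ at position $i$, then at $P_{c,\sigma}$ we have $\alpha_{c,\sigma'}>0$ for even $i$ and $\beta_{c,\sigma'}>0$ for odd $i$.
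\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho>0$ be small and put $\theta_i=\rho^{i(i+1)/2}$, so that $\theta_{i+1}=\rho^{i+1}\theta_i$. In this proof $O(\cdot)$ refers to $\rho\to0$, with constants depending on $m$ and $r$.

We define the functions by extending the word one symbol at a time. For the empty word put
\[
\alpha_c=Q_c(y,t)+\tfrac12(y-c),\qquad\beta_c=Q_c(y,t)-\tfrac12(y-c).
\]
Let $\pi$ consist of a context and a word of length $i-1$, and let $v\in[m]$. For odd $i$ put
\begin{equation}\label{eq:rec}
\alpha_{\pi v}=\alpha_\pi-\theta_iv,\qquad
\beta_{\pi v}=\beta_\pi-\rho^i\big(2v\,\alpha_\pi-\theta_iv^2\big).
\end{equation}
For even $i$ use the same formulas with $\alpha$ and $\beta$ exchanged.

As $\rho\to0$, the coefficients of $\alpha_{c,\sigma}$ and $\beta_{c,\sigma}$ tend to those of $\alpha_c$ and $\beta_c$. These limits have independent gradients, their coefficient of $t$ is $1$, and their average is $Q_c$. This proves (i) for small $\rho$. Also $P_{c,\sigma}\to(c,c^2)$. For $c'\ne c$, both $\alpha_{c'}$ and $\beta_{c'}$ are at least $(c-c')^2-\frac12|c-c'|\ge\frac12$ at $(c,c^2)$. This proves the first case of (ii).

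For the second case, evaluate every function at $P=P_{c,\sigma}$. If $\pi$ consists of $c$ and the first $i-1$ symbols of $\sigma$, then
\begin{equation}\label{eq:small}
\alpha_\pi(P)=O(\theta_i)\quad\text{and}\quad\beta_\pi(P)=O(\theta_i).
\end{equation}
Indeed, both values are $0$ for $i=r+1$, and the claim follows by downward induction on $i$ from \eqref{eq:rec}.

Suppose $\sigma$ and $\sigma'$ first differ at an odd position $i$; the even case is symmetric. Let $\pi$ be their common prefix, including $c$. Put $v=\sigma_i$ and $v'=\sigma'_i$. By \eqref{eq:small}, both $\alpha_{\pi v}(P)$ and $\beta_{\pi v}(P)$ are $O(\theta_{i+1})$. Hence $\alpha_\pi(P)=\theta_iv+O(\theta_{i+1})$, and
\begin{align*}
\beta_{\pi v'}(P)&=\beta_{\pi v}(P)+\rho^i\big(2(v-v')\alpha_\pi(P)-\theta_i(v^2-v'^2)\big)\\
&=\rho^i\theta_i(v-v')^2+O(\theta_{i+1}).
\end{align*}
Also $\alpha_{\pi v'}(P)=O(\theta_i)$. Now append the remaining symbols of $\sigma'$. The symbol at position $i'>i$ changes each of the two values by $O(\theta_{i'}+\rho^{i'}\theta_i)=O(\theta_{i+1})$, so both values stay $O(\theta_i)$. Therefore
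\[
\beta_{c,\sigma'}(P)=\rho^i\theta_i\big((v-v')^2+O(\rho)\big),
\]
which is positive for small $\rho$. There are finitely many pairs, so one value of $\rho$ works for all of them.
\end{proof}

By (ii), the points $P_{c,\sigma}$ are distinct.

\subsection{Extending the Basic Construction}
\label{sec:extend}

Now stage $j$ has a single variable $x_j=(y_j,t_j)\in\R^2$. We fix $x_{p+1}=(0,0)$ and a small constant $0<\delta<1/2$. For each of its consistent pairs $(c,\sigma)$, with exit $e$, the leader imposes
\begin{equation}\label{eq:leader2}
\alpha_{c,\sigma}(x_j)-\delta\,Q_e(x_{j+1})\ge0 .
\end{equation}
For each of its consistent pairs $(c,\sigma)$, the follower imposes
\begin{equation}\label{eq:follower2}
\beta_{c,\sigma}(x_j)\ge0 .
\end{equation}
There are $2pm^\ell$ constraints in $2p$ variables. Call the $2p$ constraints of the true pairs the \emph{true constraints}.

The objective is to minimize $t_1=Q_0(x_1)$. This selects context $c_1=0$ in the first stage. To gain any more, the optimum must relax the leader's tight constraint, which it does by minimizing $Q_{c_2}(x_2)$. That selects context $c_2$ in the second stage, and so on. The next lemma makes this precise.

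\begin{lemma}\label{lem:lp}
For small enough $\delta$, the following hold for all $f_A,f_B$. The gradients of the true constraints form a basis of $\R^{2p}$, and $\nabla t_1$ is a combination of them with strictly positive coefficients. The point $x^*$ at which they are all tight is feasible, and $v_K$ can be read from $x^*$.
\end{lemma}
\begin{proof}
Abbreviate $\alpha^j=\alpha_{c_j,\sigma^j}$, $\beta^j=\beta_{c_j,\sigma^j}$ and $P^j=P_{c_j,\sigma^j}$. The gradients of the true constraints form a block triangular matrix. Its diagonal blocks are invertible by Lemma~\ref{lem:plane}(i), so they form a basis.

By the same lemma there are $a_j,b_j>0$ such that, up to an additive constant,
\[
Q_{c_j}(x_j)=a_j\big[\alpha^j(x_j)-\delta Q_{c_{j+1}}(x_{j+1})\big]+b_j\,\beta^j(x_j)+a_j\delta\,Q_{c_{j+1}}(x_{j+1}).
\]
Start from $t_1=Q_{c_1}(x_1)$ and substitute this identity for $j=1,\dots,p$. The final remainder is constant because $x_{p+1}$ is fixed. This writes $\nabla t_1$ as a strictly positive combination of the true gradients.

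The point $x^*$ is found by solving $\alpha^j(x_j^*)=\delta Q_{c_{j+1}}(x^*_{j+1})$ and $\beta^j(x^*_j)=0$ for $j=p,\dots,1$. So $x^*_j\to P^j$ as $\delta\to0$. The left side of any other constraint of stage $j$ then tends to $\alpha_{c,\sigma}(P^j)$ or $\beta_{c,\sigma}(P^j)$. This limit is positive by $(\ast)$ and Lemma~\ref{lem:plane}(ii). Hence $x^*$ is feasible for small $\delta$.

For small $\delta$, the point $P_{c,\sigma}$ nearest to $x_p^*$ is $P^p$. This identifies $\alpha^p$, and then $\alpha^p(x_p^*)=\delta Q_{v_K}(0,0)=\delta v_K^2$ gives $v_K$. There are finitely many inputs, so one value of $\delta$ works for all of them.
\end{proof}

Thus $x^*$ is the unique optimum of the linear program. It remains to turn the program into a max-margin problem of the same dimension.

\begin{theorem}\label{thm:lb-mm}
Let $d\ge2$ and $\ell\ge1$. Every protocol that finds $\svm(D)$ with at most $\lfloor d/2\rfloor(2\ell-1)-2$ messages has cost $\Omega(n^{1/\ell}/\lambda^2)-O(d)$. The same bound holds for finding the optimum of a linear program with $d$ variables and at most $n$ constraints, where a constraint counts as one unit.
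\end{theorem}
\begin{proof}
Take $p=\lfloor d/2\rfloor$. If $d$ is odd, pad with a zero coordinate. There are $2pm^\ell\le n$ constraints, drawn from at most $2pm^{2\ell}\le n^2$ possible ones. The claim about linear programs follows from Lemmas~\ref{lem:lp} and~\ref{lem:reduce}.

Let $\mathcal C$ be the cone spanned by the gradients of the true constraints. By Lemma~\ref{lem:lp}, $\nabla t_1$ lies in its interior. Choose $0<\kappa\le1$ so small that
\[
u=\nabla t_1+\kappa(\nabla t_2+\dots+\nabla t_p)
\]
lies in the interior of $\mathcal C$ for every input. Every possible constraint $\ip ax+b\ge0$ has $\ip au>0$. To see this, note that its coefficient of $t_j$ is at least $1/2$, its coefficient of $t_{j+1}$ is $0$ or $-\delta$, and the entries of $u$ at $t_1,t_2,\dots$ are positive and nonincreasing.

Choose $\tau$ so large that $\tau\ip au-b>0$ for every possible constraint, and that $u+x^*/\tau\in\mathcal C$ for every input. Each node replaces each of its constraints by the point
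\[
z=\frac{a}{\tau\ip au-b}.
\]
Under the substitution $w=x+\tau u$, the constraint becomes $\ip wz\ge1$. Hence $w^*=x^*+\tau u$ satisfies $\ip{w^*}z\ge1$ on all of $D$, with equality at the points $z_1,\dots,z_{2p}$ of the true constraints. In particular $D$ is noiseless.

Since $w^*\in\mathcal C$, we can write $w^*=\sum_i\mu_iz_i$ with $\mu_i\ge0$. Any $w$ with $\ip wz\ge1$ on $D$ then has
\[
\ip w{w^*}\ge\sum_i\mu_i=\|w^*\|^2,
\]
and so $\|w\|\ge\|w^*\|$. Thus $\svm(D)=w^*$. This determines $x^*$ and hence $v_K$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

%=====================================================================
\section{The Round--Communication Trade-off}
\label{sec:tradeoff}

Theorems~\ref{thm:lb-sep} and~\ref{thm:lb-mm} give an absolute constant $c_1$ with the following property. If $C\ge d$ and $n^{1/\ell}\ge c_1\lambda^2C$, then a protocol of cost at most $C$ sends at least $p(2\ell-1)-1$ messages. Here $p=\lfloor d/2\rfloor$ for the max-margin separator. For an $\eps$-error separator, $p=\lfloor(d-1)/5\rfloor$ and $n=1/\eps$.

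\begin{theorem}\label{thm:main-sep}
There is an absolute constant $c_0$ such that, for all $d\ge6$ and $c_0\lambda^8\le C\le1/(c_0\lambda^2\eps)$,
\[
\Rsep(d,\eps,C)=\Theta\!\left(\frac{d\log(1/\eps)}{\log C}\right).
\]
\end{theorem}
\begin{proof}
Put $L=\log(1/\eps)/\log C\ge1$. Theorem~\ref{thm:upper} with $\ell=\lceil2L\rceil$ has cost $O(\lambda^4\sqrt C)$, which is at most $C$ for large $c_0$. It uses at most $2dL+3$ messages.

For the lower bound, take the largest $\ell$ with $\eps^{-1/\ell}\ge c_1\lambda^2C$. For large $c_0$ we have $\ell\ge1$ and $c_1\lambda^2C\le C^2$. So $\ell+1>L/2$, which gives $\ell\ge L/4$. With $p=\lfloor(d-1)/5\rfloor\ge d/10$, the number of messages is at least
\[
\max\{1,\ p(2\ell-1)-1\}\ \ge\ p\ell/2\ \ge\ dL/80 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:total}
Let $d\ge6$ and $1/\eps\ge c_0^2\lambda^{10}$. Finding an $\eps$-error separator costs $\Omega(d\log(1/\eps)/\log\lambda)$ units, however many messages are used.
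\end{corollary}
\begin{proof}
A cost above $c_0\lambda^8$ already exceeds the claimed bound. Otherwise apply Theorem~\ref{thm:main-sep} with $C=c_0\lambda^8$, and use the fact that every message contains a unit.
\end{proof}

\begin{theorem}\label{thm:main-mm}
Let $d\ge2$, possibly depending on $n$. If $\log\lambda=o(\log C)$ and $\log C=o(\log n)$, then
\[
\Rmm(d,n,C)=(1+o(1))\cdot2\Big\lfloor\frac d2\Big\rfloor\cdot\frac{\log n}{\log C}.
\]
\end{theorem}
\begin{proof}
Let $c_2$ be the constant hidden in the cost bound of Theorem~\ref{thm:upper}. For the upper bound use $\ell=\lceil\log n/\log(C/(c_2\lambda^3))\rceil$. For the lower bound use $\ell=\lfloor\log n/\log(c_1\lambda^2C)\rfloor$. Both values are $(1+o(1))\log n/\log C$, which tends to infinity. The two bounds on the number of messages are $2p(\ell-1)+3$ and $p(2\ell-1)-1$, with $p=\lfloor d/2\rfloor$. Each is $(1+o(1))\,2p\ell$.
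\end{proof}

The bounds are also close for large budgets. If $c_2\lambda^3n^{1/(\ell+1)}\le C\le n^{1/\ell}/(c_1\lambda^2)$ and $C\ge d$, then with $p=\lfloor d/2\rfloor$,
\[
2p\ell-p-1\ \le\ \Rmm(d,n,C)\ \le\ 2p\ell+3 .
\]
The case $\ell=1$ of the lower bound says that about $d/2$ messages are needed to save more than a factor $O(\lambda^2)$ over sending all the data.

%=====================================================================
\section{\emph{Multiparty}}
\label{sec:multi}

\subsection{One-way Passes}

Suppose a state of at most $s$ units travels along a chain of nodes, and may make the trip several times. This includes multi-pass streaming algorithms whose memory holds $s$ bits or input points.

\begin{theorem}\label{thm:stream}
Let $d\ge2$, $\log\lambda=o(\log s)$ and $\log s=o(\log n)$. A randomized streaming algorithm with $s$ units of memory needs at least
\[
(1-o(1))\Big\lfloor\frac d2\Big\rfloor\frac{\log n}{\log s}
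\]
passes to find the max-margin separator of $n$ points in $\R^d$. The same holds for solving a linear program with $d$ variables and $n$ constraints.
\end{theorem}
\begin{proof}
Let the algorithm make $P$ passes. We may assume $P\le\lambda$. Run it on $D_A$ followed by $D_B$, and send its memory whenever the stream moves from one node's data to the other's. This is a protocol with $2P-1$ messages and cost $C=O(\lambda s)$. Since $\log C=(1+o(1))\log s$, the claim follows from Theorem~\ref{thm:lb-mm} as in the proof of Theorem~\ref{thm:main-mm}.
\end{proof}

Assadi, Karpov and Zhang~\cite{AKZ} achieve $O(d\log n/\log s)$ passes in this range. So their algorithm is optimal in $d$, $n$ and $s$ simultaneously.

\subsection{Two-way Protocols}

Now let $k\ge2$ nodes work in rounds. In each round all nodes broadcast at the same time, and at the end all of them must know the answer. The cost is the total number of units broadcast.

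\begin{theorem}\label{thm:kparty}
Let $d\ge2$, $\log(k\lambda)=o(\log C)$ and $\log C=o(\log n)$. The number of rounds needed to find $\svm(D)$ at cost $C$ lies between
\[
(1-o(1))\,2\Big\lfloor\frac d2\Big\rfloor\frac{\log n}{\log C}
\qquad\text{and}\qquad
(1+o(1))\,d\,\frac{\log n}{\log C}.
\]
For even $d$ these bounds agree.
\end{theorem}
\begin{proof}
For the upper bound, put $T=d(\ell-1)+1$ and $F=(3n)^{1/\ell}$. In each of $T$ rounds, every node broadcasts a $\frac1{2TF}$-net of its weighted points. All nodes compute the max-margin separator $w$ of the union of these nets. Each then multiplies by $F$ the weights of its points with $\ip wz<1$.

As in Lemma~\ref{lem:weights}, each node's total weight stays below $3n$, and every wrong candidate violates one of at most $d$ fixed support points. So some candidate equals $\svm(D)$, and the nodes output the max-margin separator of all broadcast points. The cost is $O(k\lambda^3n^{1/\ell})$, which is at most $C$ for some $\ell=(1+o(1))\log n/\log C$.

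For the lower bound, give all the data to two nodes. The broadcasts of the others depend only on the transcript and the public coins, so both nodes can compute them. Let $a_i$ and $b_i$ be what the two nodes broadcast in round $i$. Then $R$ rounds can be simulated by the $R+1$ alternating messages
\[
(a_1),\ (b_1,b_2),\ (a_2,a_3),\ (b_3,b_4),\ \dots
\]
We may assume $R\le\lambda$, so the simulation has cost $O(C)$. Now apply Theorem~\ref{thm:main-mm}.
\end{proof}

%=====================================================================
\section{Discussion}

The results explain why the planar protocol of~\cite{DPSV} has no extension to $\R^d$ with a dimension-free number of rounds. They apply to every rule for choosing support points, including the \textsc{MaxMarg} heuristic of that paper. They also put a price on returning a single separator: a factor $\Theta(d)$ in interaction over returning a majority vote.

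\subsection{Comparison with Related Approaches}

\paragraph{Learning.}
Balcan, Blum, Fine and Mansour~\cite[Theorem~10]{BBFM} learn any class of VC-dimension $d$ in $O(\ell)$ rounds with $O(d\eps^{-1/\ell}\log(1/\eps))$ examples per round. Their output need not belong to the class. Kane, Livni, Moran and Yehudayoff~\cite{KLMY} prove that $r$ rounds require about $\eps^{-1/r}$ units for halfplanes, and that halfspaces require $\tilde\Omega(d+\log(1/\eps))$ units in total. Their bounds hold for arbitrary output classifiers, so their trade-off cannot gain a factor $d$. Corollary~\ref{cor:total} turns their sum into a product when the output is a separator. Braverman, Kol, Moran and Saxena~\cite{BKMS} and Vempala, Wang and Woodruff~\cite{VWW} bound the total number of bits for learning halfspaces and for linear programming. Our question is how those bits must be spread over rounds.

\paragraph{Linear programming.}
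Chan and Chen~\cite{CC} gave multi-pass algorithms for linear programs in fixed dimension. The work closest to ours is that of Assadi, Karpov and Zhang~\cite{AKZ}. They obtain $O(d\ell)$ rounds or passes with about $n^{1/\ell}$ communication or memory, and prove a nearly matching lower bound in the plane. Guha and McGregor~\cite{GM} gave an earlier streaming lower bound, also in constant dimension. We know of no earlier lower bound of order $d\ell$.

\paragraph{Techniques.}
Section~\ref{sec:upper} is the algorithm of~\cite{Clarkson,AKZ}. We add only the one-sided weighting that gives the constant $2\lfloor d/2\rfloor$. Encoding pointers by nested copies of two convex curves is the idea behind the planar lower bounds of~\cite{KLMY,AKZ}, and Lemma~\ref{lem:plane} is a version of it. The functions $L_\sigma$ are the affine pieces of the Fitzpatrick function of a monotone relation~\cite{Fitzpatrick}. Coupling polygons through small perturbations is in the spirit of the deformed products of Amenta and Ziegler~\cite{AZ}. The new steps are to pass a single pointer between stages, and to pass it through the dual multipliers so that it occupies no dimension.

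\subsection{Future Extensions}

\paragraph{The constant for arbitrary separators.}
We have not determined the leading constant of $\Rsep$. In the range of Theorem~\ref{thm:main-mm}, our bounds place it between $2\lfloor(d-1)/5\rfloor$ and $2\lfloor d/2\rfloor$. The construction of Section~\ref{sec:extend} depends on an objective whose optimal value neither node knows. It is possible that finding some separator takes a constant factor fewer messages than finding the best one.

\paragraph{Large margins.}
Our hard datasets have very small margins, and they say nothing about data with margin $1/\mathrm{poly}(d)$. Some restriction of this kind is unavoidable, since the perceptron needs a number of messages that depends only on the margin. A trade-off that includes the margin as a parameter would connect the two regimes.

\paragraph{Total communication.}
Theorem~\ref{thm:main-sep} requires a budget of at least $c_0\lambda^8$. Below that, Corollary~\ref{cor:total} gives a lower bound of about $d\log(1/\eps)$ units. Clarkson's algorithm sends about $d$ times as many, because each of its messages holds about $d$ points. Our method forces the number of messages, but not this extra factor in their length.

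%=====================================================================
\end{document}
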